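\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The McKean stochastic game beyond spectral negativity:\\ how an exercise threshold can become a Cantor set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baurdoux and Kyprianou, and Baurdoux and van Schaik, solved the McKean stochastic game with strike $K$, penalty $\delta$ and discount rate $q>0$ for a spectrally negative L\'evy process whose Laplace exponent satisfies $0\le\psi(1)\le q$. In their solution the maximiser stops below a threshold. We study how far this extends. For a L\'evy process that is not a subordinator and whose positive jumps have intensity $\lambda$, the maximiser's region can fail to be a half-line only if $\psi(1)>q$ and $\lambda>qK/\delta$. Both bounds are sharp for every $\delta<K$. Arbitrarily close to them, every closed set between $(-\infty,0]$ and $(-\infty,\log(K/\delta))$ occurs, up to translation, as the maximiser's region for a jump-diffusion with a smooth, compactly supported L\'evy density. If $K$ and $\delta$ may vary too, the possible regions are exactly the closed sets that are bounded above and contain a half-line. In particular, the exercise boundary can be a Cantor set.
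\end{abstract}

\noindent{\footnotesize Keywords: Stochastic games, optimal stopping, L\'evy processes, game options, threshold strategies}

\vspace{0.1cm}
\noindent{\footnotesize Mathematics Subject Classification (2020): 60G40, 60G51, 91A15}

\section{Introduction}

Baurdoux and van Schaik \cite{BvS} completed the solution, begun by Baurdoux and Kyprianou \cite{BK}, of the McKean stochastic game for a spectrally negative L\'evy process. Here we ask how much of the shape of that solution survives without their assumptions.

Let $X$ be a real L\'evy process with its augmented natural filtration, and write $\PP_x$ and $\E_x$ for its law and expectation when $X_0=x$, omitting the subscript when $x=0$. Our only standing assumption is that $X$ is not a subordinator. Denote its L\'evy measure by $\Pi$ and put
\[
\psi(1)=\log\E[e^{X_1}]\in(-\infty,\infty],\qquad \lambda=\Pi(0,\infty)\in[0,\infty].
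\]
Fix $K,\delta,q>0$ and let $g(x)=(K-e^x)^+$. A maximiser picks a stopping time $\tau$, a minimiser picks a stopping time $\sigma$, and the expected payment to the maximiser is
\[
M_x(\tau,\sigma)=\E_x\big[e^{-q(\tau\wedge\sigma)}\big(g(X_{\tau\wedge\sigma})+\delta\mathbf 1_{\{\sigma<\tau\}}\big)\big].
\]
Nothing is paid if neither player stops. In the language of Kifer \cite{Kifer}, this is a perpetual put which the writer may cancel against a penalty $\delta$. The game has a value $V(x)=\sup_\tau\inf_\sigma M_x(\tau,\sigma)$, and the stopping regions of the maximiser and of the minimiser are
\[
D=\{x:V(x)=g(x)\}\qquad\text{and}\qquad C=\{x:V(x)=g(x)+\delta\}.
\]

Kyprianou \cite{Kyp04} solved the game in the Black--Scholes model. The papers \cite{BK,BvS} treat the case
\begin{equation}\label{old}
X\text{ spectrally negative},\qquad 0\le\psi(1)\le q .
\end{equation}
They show that jumps can turn the minimiser's region from the point $\log K$ into an interval, and \cite{BvS} finds the penalty at which this happens. The maximiser, by contrast, always stops below a threshold. For the American put this is so under every L\'evy process, whatever the value of $\psi(1)$ (Mordecki \cite{Mordecki}). One might therefore expect the maximiser's threshold in the game to be independent of (\ref{old}) as well.

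We show that it is not, and we locate the point of failure. Theorem \ref{lower} says that $C$ is always empty or an interval, and that $D$ is a half-line unless
\begin{equation}\label{bounds}
\psi(1)>q\qquad\text{and}\qquad\lambda>qK/\delta .
\end{equation}
It also shows that the part of $D$ outside its initial half-line has diameter at most $\log(\lambda/q)$.

Our main result, Theorem \ref{main}, shows that the structure of $D$ is lost immediately beyond (\ref{bounds}). Let $\delta<K$, take any L\'evy process without positive jumps, and take any closed set $F$ with $(-\infty,0]\subset F\subset(-\infty,\log(K/\delta))$. By adding a drift and a compound Poisson process with a smooth, compactly supported L\'evy density, we can make $D$ a translate of $F$ while exceeding both bounds in (\ref{bounds}) by as little as we like. Immediate stopping is strictly optimal in the interior of $D$, so the effect does not come from ties between strategies. The added jumps and the added drift are large. It follows that all three bounds are sharp (the third when $\delta$ may vary), and we obtain the complete list of sets that occur as $D$ for some $K$, $\delta$ and $X$; see Propositions \ref{sharp} and \ref{class}. In financial terms, $\psi(1)>q$ means a negative dividend yield, as for a currency with a negative foreign interest rate.

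We know of no earlier example in which $D$ is disconnected. Games with upward jumps and other payoffs were solved by Gapeev and K\"uhn \cite{GK} and by Baurdoux, Kyprianou and Pardo \cite{BKP}. Aspirot, Mordecki and Sosa \cite{AMS} give a verification theorem for general L\'evy processes, for games whose stopping regions are two half-lines. De Donno, Palmowski and Tumilewicz \cite{DPT} show that a negative discount rate can split the continuation region of the American put, but convexity keeps its stopping region connected. That the value of a cancellable option need not be convex was observed, for the call, by Emmerling \cite{Emm}. Finally, irregular contact sets are classical in the obstacle problem with a smooth obstacle; see Schaeffer \cite{Sch}. From examples of that kind we borrow the idea of prescribing the gap between solution and obstacle as a smooth function with a given zero set. There the obstacle is chosen to fit. Here both payoffs are fixed, and the set has to be produced by a process that is homogeneous in space.

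Subsection \ref{notation} sets up notation and Subsection \ref{review} collects the known results. The lower bounds are proved in Section \ref{seclower} and the examples are built in Section \ref{secmain}. Section \ref{secjd} draws the consequences for jump-diffusions.

\subsection{Separating the positive jumps}\label{notation}

For a L\'evy process $Y$ we write $\cL_Y$ for its generator and $\psi_Y(z)=\log\E[e^{zY_1}]$. We use the following standard facts when $Y$ has no positive jumps (see Chapters I and VII of \cite{Bertoin}). The number $\cL_Yf(x)$ depends only on the restriction of $f$ to $(-\infty,x]$, and its modulus is at most a constant times the supremum of $|f|+|f'|+|f''|$ there. For $z\ge0$, the function $x\mapsto e^{zx}$ is an eigenfunction with finite eigenvalue $\psi_Y(z)$, and $\psi_Y(z)=O(z^2)$ as $z\to\infty$. If $Y$ has unbounded variation then $\psi_Y(z)/z\to\infty$. Otherwise $Y$ is a linear drift minus a subordinator.

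It is convenient to measure the value from $K-e^x$, so we set
\[
G(x)=V(x)-K+e^x .
\]
Suppose now that $\lambda<\infty$. Let $\nu$ be the restriction of $\Pi$ to $(0,\infty)$ and let $Z$ be $X$ with its positive jumps removed. Put
\[
\nu f(x)=\int f(x+y)\,\nu(\mathrm dy),\qquad \rho=q+\lambda,\qquad \cA=\cL_Z-\rho ,
\]
so that $\cL_X-q=\cA+\nu$. Adding to $\nu V$ the image of $K-e^x$ under $\cA$, we define
\begin{equation}\label{H1}
H(x)=\nu V(x)-\rho K+(\rho-\psi_Z(1))e^x .
\end{equation}
If $\psi(1)=\psi_Z(1)+\int(e^y-1)\nu(\mathrm dy)$ is finite, this can be rewritten as
\begin{equation}\label{H2}
H(x)=\nu G(x)-qK-(\psi(1)-q)e^x .
\end{equation}
The entry times of a set $A$ are denoted by
\[
\tau_A=\inf\{t\ge0:X_t\in A\},\qquad T_A=\inf\{t\ge0:Z_t\in A\}.
\]

\subsection{Known results on the McKean stochastic game}\label{review}

Let $U(x)=\sup_\tau\E_x[e^{-q\tau}g(X_\tau)]$ be the value of the American put. The next result is due to Mordecki \cite{Mordecki}; see also \cite{AK}.

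\begin{theorem}\label{put}
Let $\mathbf e_q$ be an independent exponential time of rate $q$ and define $k^*\in\R$ by $e^{k^*}=K\E[\exp(\inf_{t\le\mathbf e_q}X_t)]$. Then $U=g$ on $(-\infty,k^*]$.
\end{theorem}

For the game we use the following case of the theorem of Ekstr\"om and Peskir \cite{EP} on right-continuous, quasi-left-continuous strong Markov processes.

\begin{theorem}\label{saddle}
The pair $(\tau_D,\tau_C)$ is a saddle point: for all $x$, $\tau$ and $\sigma$,
\[
M_x(\tau,\tau_C)\le M_x(\tau_D,\tau_C)=V(x)\le M_x(\tau_D,\sigma).
\]
\end{theorem}

For comparison only, we also record what is proved in \cite{BK,BvS}.

\begin{theorem}
Assume (\ref{old}) and $\delta<U(\log K)$. There are levels $x^*<\log K\le y^*$ such that first passage below $x^*$ and the hitting time of $[\log K,y^*]$ form a saddle point. Without a Gaussian component, $y^*>\log K$. With a Gaussian component and $\Pi\ne0$, there is $\delta_0\in(0,U(\log K))$ such that $y^*>\log K$ exactly when $\delta<\delta_0$.
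\end{theorem}

\begin{remark}
The mechanism behind our examples is the thickening of the minimiser's region. Under a strong downward drift this region spreads to the left of $\log K$, almost down to $\log\delta$, and on that stretch $G$ equals the constant $\delta$. One may think of $H(x)$ as the rate at which the maximiser gains by waiting at $x$. If all positive jumps from $x$ land on the stretch, then (\ref{H2}) reads
\[
H(x)=\lambda\delta-qK-(\psi(1)-q)e^x .
\]
This vanishes identically when both inequalities in (\ref{bounds}) are equalities. Close to that case the maximiser is nearly indifferent on a whole interval, and a small change in the jump measure decides where to stop.
\end{remark}

\section{A half-line when $\psi(1)\le q$ or $\lambda\le qK/\delta$}\label{seclower}

We begin with some bounds that follow from spatial homogeneity.

\begin{lemma}\label{basic}
We have $g\le V\le g+\delta$ and $0<V<K$. For $x\in\R$, $s>0$ and $\theta=e^{-s}$,
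\begin{align}
0\le V(x-s)-V(x)&\le(1-\theta)K,\label{lip}\\
V(x-s)-\theta V(x)&\le(1-\theta)(K+\delta).\label{star}
\end{align}
The function $G$ is continuous and nonnegative, $D=\{G=0\}$, and $(-\infty,k^*]\subset D\subset(-\infty,\log K)$. If $\psi(1)\le q$, then $G$ is nondecreasing.
\end{lemma}

\begin{proof}
The choices $\tau=0$ and $\sigma=0$ give $g\le V\le g+\delta$. Also $V(x)\le M_x(\tau_D,\infty)<K$. With $\tau=\tau_{(-\infty,\log(K/2)]}$ we get $V(x)\ge\min(\delta,K/2)\E_x[e^{-q\tau}]$, which is positive because $X$ is not a subordinator.

Realise the games started at $x$ and at $x-s$ with the same increments. For $S>0$,
\[
0\le(K-\theta S)^+-(K-S)^+\le(1-\theta)\min(K,S),\qquad (K-\theta S)^+\le\theta(K-S)^++(1-\theta)K .
\]
Insert $S=e^{X_{\tau\wedge\sigma}}$ under $\PP_x$, take discounted expectations, and then take $\sup_\tau\inf_\sigma$. This gives (\ref{lip}) and (\ref{star}). If $\psi(1)\le q$, then $e^{-qt+X_t}$ is a supermartingale, and the same argument gives $V(x-s)-V(x)\le(1-\theta)e^x$, that is, $G(x-s)\le G(x)$.

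Continuity follows from (\ref{lip}). The claims about the sign of $G$ and about $D$ follow from $V>0$, from $g\le V\le U$ and from Theorem \ref{put}.
\end{proof}

In particular $C$ and $D$ are disjoint closed sets, and $H$ is continuous when $\lambda<\infty$. Part (i) of the next lemma is standard.

\begin{lemma}\label{dp}
\begin{itemize}
\item[(i)] The process $e^{-qt}V(X_t)$ is a supermartingale when stopped at $\tau_C$ and a submartingale when stopped at $\tau_D$.
\item[(ii)] Let $\lambda<\infty$ and let $T$ be a bounded stopping time of $Z$. If $T\le T_C$, then
\begin{align}
V(x)&\ge\E_x\Big[e^{-\rho T}V(Z_T)+\int_0^Te^{-\rho t}\nu V(Z_t)\dd t\Big],\label{dpV}\\
G(x)&\ge\E_x\Big[e^{-\rho T}G(Z_T)+\int_0^Te^{-\rho t}H(Z_t)\dd t\Big].\label{dpG}
\end{align}
If $T\le T_D$, the reverse inequalities hold.
\item[(iii)] If $\lambda<\infty$, then $H\le0$ on $D$.
\end{itemize}
\end{lemma}

\begin{proof}
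Ad (i). For a stopping time $T\le\tau_C$ put $\tau=\inf\{t\ge T:X_t\in D\}$. The strong Markov property and Theorem \ref{saddle} give $\E_x[e^{-qT}V(X_T)]=M_x(\tau,\tau_C)\le V(x)$. Together with the Markov property this proves the first claim. The second is symmetric.

Ad (ii). The time $\mathbf e$ of the first positive jump is exponential with rate $\lambda$. This time, the size of the jump and $Z$ are independent, and $X=Z$ before $\mathbf e$. Applying (i) at $T\wedge\mathbf e$ and integrating out the jump gives (\ref{dpV}) and its reverse. Since $e^{Z_t-\psi_Z(1)t}$ is a martingale,
\[
K-e^x=\E_x\Big[e^{-\rho T}(K-e^{Z_T})+\int_0^Te^{-\rho t}\big(\rho K-(\rho-\psi_Z(1))e^{Z_t}\big)\dd t\Big].
\]
Subtracting this identity gives (\ref{dpG}) and its reverse.

Ad (iii). Suppose $x\in D$ and $H(x)>0$. Take a neighbourhood of $x$ that misses $C$ and on which $H>0$, and let $T$ be the minimum of $1$ and the exit time of $Z$ from it. Then (\ref{dpG}) yields $G(x)>0$, a contradiction.
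\end{proof}

Write $x^*=\sup\{x:(-\infty,x]\subset D\}$ and $D_+=D\cap(x^*,\infty)$. Thus $D$ is a half-line exactly when $D_+$ is empty.

\begin{theorem}\label{lower}
Let $K,\delta,q>0$ and let $X$ be a L\'evy process that is not a subordinator. Then $C$ is empty or an interval containing $\log K$. If $D$ is not a half-line, then
\[
\psi(1)>q,\qquad \lambda>\frac{qK}{\delta}\qquad\text{and}\qquad\lambda\ge q\,e^{\diam D_+}.
\]
\end{theorem}

\begin{proof}
If $x\in C$ and $x\ge\log K$, then $[\log K,x]\subset C$ because $V$ is nonincreasing. If $x-s\in C$ with $s>0$ and $x\le\log K$, then (\ref{star}) gives
\[
\theta V(x)\ge K+\delta-\theta e^x-(1-\theta)(K+\delta)=\theta(g(x)+\delta),
\]
so $x\in C$. This proves the statement about $C$.

Suppose $D_+\ne\emptyset$. Then $G$ is not nondecreasing, so $\psi(1)>q$ by Lemma \ref{basic}. For the other two bounds we may assume $\lambda<\infty$. Take $x_1\le x_2$ in $D_+$.

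We claim that $H(x_0)>0$ for some $x_0<x_1$. Suppose not, and start $Z$ at $x<x_1$. Since $Z$ has no positive jumps and $x_1\in D$, it stays in $(-\infty,x_1]$ up to time $T_D$. On this half-line $H\le0$ and $G\le\delta$. The reverse of (\ref{dpG}) with $T=t\wedge T_D$ therefore gives $G(x)\le\delta e^{-\rho t}$ for every $t$. Hence $(-\infty,x_1]\subset D$, contradicting $x_1>x^*$.

Put $s=x_2-x_0$ and $\theta=e^{-s}$. We have $H(x_2)\le0$ by Lemma \ref{dp} (iii). In $H(x_0)-\theta H(x_2)$ the exponential terms from (\ref{H1}) cancel, which leaves
\[
0<H(x_0)-\theta H(x_2)=\int\big(V(x_2+y-s)-\theta V(x_2+y)\big)\,\nu(\mathrm dy)-(1-\theta)(q+\lambda)K .
\]
So $\lambda>0$, and for some $z\in\R$,
\begin{equation}\label{key}
V(z-s)-\theta V(z)>(1-\theta)K(1+q/\lambda).
\end{equation}
Comparison with (\ref{star}) gives $\delta>qK/\lambda$. By $V<K$ and (\ref{lip}), the left side of (\ref{key}) also satisfies
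\[
(1-\theta)V(z-s)+\theta\big(V(z-s)-V(z)\big)\le(1-\theta)K(1+\theta).
\]
Thus $\theta>q/\lambda$, and so $x_2-x_1<s<\log(\lambda/q)$.
\end{proof}

The construction in the next section needs two comparison results.

\begin{lemma}\label{compare}
\begin{itemize}
\item[(i)] If $f\in C_b^2(\R)$ satisfies $f\le g+\delta$ on $\R$ and $(\cL_X-q)f\ge0$ on $\{f>g\}$, then $f\le V$.
\item[(ii)] Let $V$ and $\tilde V$ be the values for two processes with the same $Z$ and with positive jump measures $\nu$ and $\tilde\nu$ of the same finite mass $\lambda$. Then $\|V-\tilde V\|_\infty\le(K/q)\,|\nu-\tilde\nu|(\R)$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad (i). Let $\tau=\tau_{\{f\le g\}}$. For every $\sigma$, Dynkin's formula gives
\[
f(x)\le\E_x[e^{-q(\tau\wedge\sigma)}f(X_{\tau\wedge\sigma})]\le M_x(\tau,\sigma).
\]

Ad (ii). Let $\tilde C$ be the minimiser's region for $\tilde V$ and note that $V\le\tilde V$ on $D\cup\tilde C$. With $T=t\wedge T_{D\cup\tilde C}$, apply (\ref{dpV}) to $\tilde V$ and its reverse to $V$. Letting $t\to\infty$ yields
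\[
\rho\,(V(x)-\tilde V(x))\le\|\nu V-\tilde\nu\tilde V\|_\infty\le\lambda\|V-\tilde V\|_\infty+K|\nu-\tilde\nu|(\R).
\]
The same holds with $V$ and $\tilde V$ exchanged, and $\rho-\lambda=q$.
\end{proof}

\section{Prescribing the maximiser's region just beyond the bounds}\label{secmain}

In this section we fix $0<\delta<K$, $q>0$, $r>0$ and $\lambda_0>qK/\delta$, a L\'evy process $Y$ without positive jumps, and a closed set $F\subset\R$ with $(-\infty,0]\subset F\subset(-\infty,\log(K/\delta))$. We abbreviate
\[
k=\log K,\qquad l=\log\delta .
\]
We shall define a family of processes indexed by a large number $J$ and a small function $\zeta$, compute $H$ for this family, and then choose $\zeta$ by a contraction argument. The word smooth means $C^\infty$. All limits and $O$-terms refer to $J\to\infty$ and are uniform in $\zeta$, and so is the phrase ``for large $J$''.

\subsection{A family of processes}

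Choose numbers $\max F<m_1<m_2<b$ and $\varepsilon>0$ with $b+7\varepsilon<k-l$, and let $I_j=[-j\varepsilon,b+j\varepsilon]$. Fix three smooth nonnegative functions as follows.
\begin{itemize}
\item $\omega$ is a probability density supported in $[l+4\varepsilon,k-b-3\varepsilon]$.
\item $\alpha$ is supported in $I_3$, is positive on $I_2$, and satisfies $\int e^{-v}\alpha(v)\dd v=1$. We write $\gamma=\int\alpha(v)\dd v$ and $\alpha_0=\frac12\min_{I_2}\alpha$.
\item $\chi$ vanishes on $(-\infty,b]$, equals a constant $\chi_0>0$ on $[b+\varepsilon,\infty)$, and satisfies $|\chi''-\chi'|\le\alpha_0$.
\end{itemize}
Put $\|f\|=\sum_{j=0}^2\sup_{I_2}|f^{(j)}|$. Let $\cB$ be the complete metric space of functions $\zeta\in C^2(\R)$ that vanish off $I_2$ and have $\|\zeta\|\le\alpha_0$. For $\zeta\in\cB$ set
\[
\xi=\chi+\zeta,\qquad\beta=re^{-J},\qquad\Lambda=\frac{qK}\delta-\frac{\beta(\gamma-\chi_0)}K,
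\]
and
\begin{equation}\label{density}
p_\zeta(z)=\Lambda\,\omega(z)+\frac\beta\delta\,\alpha(l-z)+\frac\beta K\,(\alpha+\xi''-\xi')(k-z).
\end{equation}
By construction $\alpha+\xi''-\xi'\ge0$. Hence, for large $J$,
\[
\nu(\mathrm dy)=p_\zeta(y-J)\dd y
\]
is a positive measure with compact support in $(0,\infty)$. It will describe the positive jumps. We have $\int(\xi''-\xi')\dd v=-\chi_0$ and $\int e^{-v}(\xi''-\xi')\dd v=\int(e^{-v}\xi')'\dd v=0$. Therefore
\begin{equation}\label{mass}
\lambda=\frac{qK+\beta\gamma}\delta,\qquad\int e^y\nu(\mathrm dy)=e^J\Big(\Lambda\int e^z\omega(z)\dd z+2\beta\Big).
\end{equation}
Neither quantity depends on $\zeta$, and $\lambda<\lambda_0$ for large $J$.

We also add negative jumps, whose purpose is to thicken $C$ to the right of $k$ as in \cite{BK,BvS}. Let
\[
u_1=\log(K/\delta+2),\qquad y_1=u_1+k+3\varepsilon,\qquad a=\log\frac{K-\delta}2 .
\]
Fix a smooth nonincreasing function $f_0$ equal to $(K+\delta)/2$ on $(-\infty,a-1]$, to $\delta$ on $[a,y_1]$, and to $0$ on $[y_1+1,\infty)$. Choose $\mu$ so that
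\begin{equation}\label{mu}
\mu\,\frac{K-\delta}2\ge\|\cL_Yf_0\|_\infty+(q+\lambda_0)K .
\end{equation}
Let $\tilde Y$ be the sum of $Y$ and an independent compound Poisson process of rate $\mu$, whose jumps have a smooth density with compact support in $(-\infty,a-y_1-2]$. The process $\tilde Y$ has no positive jumps and depends on neither $J$ nor $\zeta$.

Finally, let $Z_t=\tilde Y_t-ct$, and let $X$ be the sum of $Z$ and an independent compound Poisson process with L\'evy measure $\nu$. We take
\[
c=\psi_{\tilde Y}(1)+\int(e^y-1)\,\nu(\mathrm dy)-q-r ,
\]
so that $\psi(1)=q+r$. By (\ref{mass}), the objects $c$, $Z$, $\rho$ and $\cA$ do not depend on $\zeta$, and
\begin{equation}\label{drift}
\beta c\ \text{ converges to a limit in }(0,\infty).
\end{equation}
The functions $V$, $G$ and $H$ do depend on $\zeta$, and we add a subscript when this matters.

The large drift lets us identify $V$ exactly on a long interval. Put
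\[
\Delta=\min(K,g+\delta)-V\ge0 .
\]

\begin{lemma}\label{flat}
For large $J$ we have $\Delta=0$ on $[l+\varepsilon,y_1]$. Moreover $\sup_{x\le y_1}\Delta(x)\to0$.
\end{lemma}

\begin{proof}
Since $g\ge(K+\delta)/2$ on $(-\infty,a]$, we have $f_0\le g+\delta$ and $\{f_0>g\}\subset[a,y_1+1]$. From this interval every added negative jump lands in $(-\infty,a-1]$. As $-cf_0'\ge0$ and $\nu f_0\ge0$, on this interval
\[
(\cL_X-q)f_0\ge-\|\cL_Yf_0\|_\infty+\mu\,\frac{K-\delta}2-(q+\lambda)K\ge0
\]
by (\ref{mu}). Lemma \ref{compare} (i) gives $V\ge f_0$, so $\Delta=0$ on $[k,y_1]$.

Now fix $s\in(0,\varepsilon]$. Because $g(l+s)+\delta<K$, we can choose $f\in C_b^2(\R)$ such that $f'<0$ everywhere, $f\le g+\delta$ with equality on $[l+s,k]$, $f(-\infty)<K$ and $f(+\infty)<0$. The set $\{f>g\}$ is bounded, so $-f'$ is bounded away from zero on it. Since $(\cL_X-q)f=-cf'+O(1)$ and $c\to\infty$, Lemma \ref{compare} (i) applies for large $J$. It gives $\Delta=0$ on $[l+s,k]$. For $x\le l+s$, monotonicity of $V$ then gives $\Delta(x)\le K-V(l+s)=\delta(e^s-1)$. As $s$ was arbitrary, both claims follow.
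\end{proof}

We can now compute $H$ near $-J$ up to the error term
\[
R_\zeta(u)=\frac1\delta\int\Delta(l+u-v)\alpha(v)\dd v .
\]
This is a convolution with $\alpha$, so it is smooth and its derivatives can be placed on $\alpha$. In particular, by Lemma \ref{flat},
\begin{equation}\label{R}
\|R_\zeta\|+\sup_{u\le u_1}R_\zeta(u)\to0,\qquad\|R_\zeta-R_{\tilde\zeta}\|=O(1)\,\|V_\zeta-V_{\tilde\zeta}\|_\infty .
\end{equation}
Also $R_\zeta>0$ on $(-\infty,0]$, because $\Delta=K-V>0$ on $(-\infty,l]$ and $\alpha>0$ on $[0,b]$.

\begin{lemma}\label{formula}
For large $J$,
\begin{align*}
H(u-J)&\le\beta\,(\xi(u)-R_\zeta(u))&&\text{for }u\le b+3\varepsilon,\\
H(u-J)&\ge\beta\,(\xi(u)-R_\zeta(u))&&\text{for }-3\varepsilon\le u\le u_1,\\
H(u-J)&>0&&\text{for }u\ge u_1 .
\end{align*}
In particular $H(u-J)=\beta(\xi(u)-R_\zeta(u))$ for $u\in I_3$.
\end{lemma}

\begin{proof}
By (\ref{H2}), (\ref{density}) and the identity $\lambda\delta=qK+\beta\gamma$,
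\begin{equation}\label{split}
H(u-J)=\Lambda A_0+\beta\,(A_1+A_2+\gamma-e^u),
\end{equation}
where
\begin{gather*}
A_0=\int(G(u+z)-\delta)\,\omega(z)\dd z,\qquad A_1=\frac1\delta\int(G(l+u-v)-\delta)\,\alpha(v)\dd v,\\
A_2=\frac1K\int(G(k+u-v)-\delta)\,(\alpha+\xi''-\xi')(v)\dd v .
\end{gather*}
The definition of $\Delta$ can be written as
\begin{equation}\label{shape}
G(x)-\delta=(e^x-K)^+-(\delta-e^x)^+-\Delta(x).
\end{equation}
We compare $A_1$ and $A_2$ with
\[
B_1=-\int(1-e^{u-v})^+\alpha(v)\dd v-R_\zeta(u),\qquad B_2=\int(e^{u-v}-1)^+(\alpha+\xi''-\xi')(v)\dd v .
\]
By (\ref{shape}) we always have $A_1\ge B_1$ and $A_2\le B_2$.

If $u\le b+3\varepsilon$, the arguments of $G$ in $A_0$ and $A_1$ are at most $k$, where the first term of (\ref{shape}) vanishes. Then $A_0\le0$ and $A_1=B_1$.

If $-3\varepsilon\le u\le u_1$, the arguments of $G$ in $A_0$ and $A_2$ lie in $[l+\varepsilon,y_1]$, where the last two terms of (\ref{shape}) vanish by Lemma \ref{flat}. Then $A_0\ge0$ and $A_2=B_2$.

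To evaluate $B_1+B_2$, note that
\[
\int\big((e^{u-v}-1)^+-(1-e^{u-v})^+\big)\alpha(v)\dd v=e^u-\gamma
\]
and
\[
\int_{-\infty}^u(e^{u-v}-1)(\xi''-\xi')(v)\dd v=\xi'(u)-(\xi'(u)-\xi(u))=\xi(u).
\]
Hence $B_1+B_2+\gamma-e^u=\xi(u)-R_\zeta(u)$, and (\ref{split}) gives the first two inequalities.

For the third, use $G\ge0$, $G(x)\ge e^x-K$ and the fact that $\omega$ is supported to the right of $l$. Then (\ref{H2}) gives
\[
H(u-J)\ge(\Lambda\delta-\beta)e^u-(\Lambda+q)K .
\]
For large $J$ the right side increases in $u$, and at $u=u_1$ it converges to $qK>0$.
\end{proof}

\subsection{Choosing the jump density}

Next we write down the function that $G(\,\cdot-J)$ should equal on $(-\infty,b)$. Every closed subset of $\R$ is the zero set of a smooth nonnegative function. We may therefore fix smooth nonnegative functions $\phi$, $\phi_1$, $\eta$ and $\kappa$ such that
\begin{itemize}
\item $\phi$ has zero set $F$, and $\phi(u)=e^u$ for $u\ge m_1$;
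\item $\phi_1$ is positive exactly on the interior of $F$;
\item $\eta\le1$, with $\eta=0$ on $(-\infty,m_1]$ and $\eta=1$ on $[m_2,\infty)$;
\item $\kappa\le1$, with $\kappa=1$ on $I_1$ and $\kappa=0$ off $I_2$.
\end{itemize}

If $Y$ has bounded variation, then $Z$ is nonincreasing for large $J$, and we set $\Theta=0$. If $Y$ has unbounded variation, then $Z$ can move upwards and we need a term that matches the true value at $b$. In this case let $\Phi$ be the largest root of $\psi_Z(z)=\rho$ and set $\Theta(u)=\eta(u)e^{\Phi(u-b)}$. In both cases define
\begin{equation}\label{target}
f_\zeta=\beta^3\phi+\big(G_\zeta(b-J)-\beta^3e^b\big)\Theta,\qquad h_\zeta=-\beta^{-1}\cA f_\zeta-\beta\phi_1 .
\end{equation}
These functions are smooth, as $\cA$ commutes with differentiation. In the case of unbounded variation, $f_\zeta(b)=G_\zeta(b-J)$.

\begin{lemma}\label{fixed}
The following hold for large $J$.
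\begin{itemize}
\item[(i)] For every $\zeta\in\cB$, the function $f_\zeta$ is nonnegative on $(-\infty,b)$ and its zero set there is $F$.
\item[(ii)] For every $\zeta\in\cB$, we have $h_\zeta<0$ on $(-\infty,0)$ and $h_\zeta>0$ on $[b,b+2\varepsilon]$.
\item[(iii)] There is a smooth $\zeta\in\cB$ with $\zeta=\kappa\,(h_\zeta+R_\zeta)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{layer}
\|\cA\Theta\|=O(\beta^4).
\end{equation}
Only the case of unbounded variation needs an argument. Choose $L>0$ with $\psi_{\tilde Y}(z)\le Lz^2$ for $z\ge1$. Once $c\ge L$ we have $\psi_Z(c/L)\le0$, and hence $\Phi>c/L\ge1$. Since $\cA$ annihilates $u\mapsto e^{\Phi(u-b)}$,
\[
\cA\Theta=-\cA\big[(1-\eta)e^{\Phi(\cdot-b)}\big].
\]
The function in brackets vanishes on $[m_2,\infty)$. It and its first four derivatives are therefore $O(\Phi^4e^{-\Phi(b-m_2)})$, uniformly on $\R$. So $\|\cA\Theta\|=O(c\,\Phi^4e^{-\Phi(b-m_2)})=O(\Phi^{-4})$, and (\ref{layer}) follows from (\ref{drift}).

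Note also that $0\le G_\zeta(b-J)\le\delta$ once $b-J\le k$. Thus, in the norm $\|\cdot\|$,
\begin{equation}\label{hexp}
h_\zeta=\beta^2c\,\phi'-\beta\phi_1+O(\beta^2).
\end{equation}

Ad (i). Wherever $\Theta=0$ we have $f_\zeta=\beta^3\phi$. The only other case is that of unbounded variation with $m_1<u<b$. There $f_\zeta(u)\ge\beta^3(e^u-e^{b+\Phi(u-b)})>0$, because $\Phi>1$.

Ad (ii). On $(-\infty,0)$ the function $f_\zeta$ vanishes, and so does $\cA f_\zeta$ because $Z$ has no positive jumps. Hence $h_\zeta=-\beta\phi_1<0$ there. On $[b,b+2\varepsilon]$, formula (\ref{hexp}) gives $h_\zeta(u)=\beta^2(ce^u+O(1))>0$.

Ad (iii). Let $\Gamma\zeta=\kappa(h_\zeta+R_\zeta)$. By (\ref{drift}), (\ref{R}) and (\ref{hexp}) we have $\|\Gamma\zeta\|\to0$, so $\Gamma$ maps $\cB$ into itself for large $J$. The function $h_\zeta$ depends on $\zeta$ only through the number $G_\zeta(b-J)$. Thus (\ref{R}) and (\ref{layer}) give
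\[
\|\Gamma\zeta-\Gamma\tilde\zeta\|=O(1)\,\|V_\zeta-V_{\tilde\zeta}\|_\infty .
\]
The processes corresponding to $\zeta$ and $\tilde\zeta$ share $Z$ and $\lambda$. By Lemma \ref{compare} (ii) and (\ref{density}),
\[
\|V_\zeta-V_{\tilde\zeta}\|_\infty\le\frac{\beta(b+4\varepsilon)}q\,\|\zeta-\tilde\zeta\| .
\]
So $\Gamma$ is a contraction for large $J$. Its fixed point is smooth because every $\Gamma\zeta$ is.
\end{proof}

It remains to verify that this fixed point produces the prescribed region.

\begin{theorem}\label{main}
Let $0<\delta<K$, $q>0$, $r>0$ and $\lambda_0>qK/\delta$. Let $Y$ be any L\'evy process without positive jumps and let $F\subset\R$ be any closed set with
\[
(-\infty,0]\subset F\subset(-\infty,\log(K/\delta)).
\]
For every sufficiently large $J$ there are $c>0$ and a compound Poisson process $N$, independent of $Y$ and with a smooth, compactly supported L\'evy density, such that the McKean game driven by $X_t=Y_t-ct+N_t$ has the following properties.
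\begin{itemize}
\item[(i)] $\psi(1)=q+r$ and $\lambda<\lambda_0$.
\item[(ii)] $D=F-J$.
\item[(iii)] If $x$ is an interior point of $D$ and $\PP_x(\tau>0)>0$, then $M_x(\tau,\tau_C)<V(x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the process $X$ constructed above, with $\zeta$ from Lemma \ref{fixed} (iii). It has the stated form and satisfies (i). Write
\[
\bar F=F-J,\qquad\bar b=b-J,\qquad\bar f(x)=f_\zeta(x+J),\qquad Q=\cA\bar f+H .
\]
We first show that
\begin{gather}
Q\le0\text{ on }(-\infty,\bar b],\qquad Q=0\text{ on }(-\infty,\bar b]\setminus\bar F,\qquad Q<0\text{ on the interior of }\bar F,\label{Q}\\
H>0\text{ on }[\bar b,\infty).\label{Hpos}
\end{gather}
The fixed point equation gives
\begin{equation}\label{mix}
\xi-R_\zeta=\chi+\kappa h_\zeta-(1-\kappa)R_\zeta ,
\end{equation}
which we insert in Lemma \ref{formula}.

For $u<0$ we have $\chi(u)=0$, $h_\zeta(u)<0$ and $R_\zeta(u)>0$. Since $\cA f_\zeta(u)=0$, it follows that $Q(u-J)=H(u-J)<0$. For $0\le u\le b$ we get $H(u-J)=\beta h_\zeta(u)$, so $Q(u-J)=-\beta^2\phi_1(u)$ by (\ref{target}). This proves (\ref{Q}).

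On $[b,b+\varepsilon]$ the right side of (\ref{mix}) equals $\chi+h_\zeta>0$. On $[b+\varepsilon,u_1]$ it is at least $\chi_0-R_\zeta$, which is positive for large $J$ by (\ref{R}). The range $u\ge u_1$ is covered directly by Lemma \ref{formula}. This proves (\ref{Hpos}).

Ad (ii). By (\ref{Hpos}) and Lemma \ref{dp} (iii) we have $D\subset(-\infty,\bar b)$. In view of Lemma \ref{fixed} (i), it suffices to show that $w=G-\bar f$ vanishes on $(-\infty,\bar b)$.

Note that $w$ is bounded on $(-\infty,\bar b]$. Take $J$ so large that $\bar b<l$. Then $V<K<g+\delta$ on $(-\infty,\bar b]$, so this half-line misses $C$. Let $x<\bar b$ and let $T\le T_{[\bar b,\infty)}$ be a bounded stopping time of $Z$. Subtracting Dynkin's formula for $\bar f$ from (\ref{dpG}) gives
\begin{equation}\label{w}
w(x)\ge\E_x\Big[e^{-\rho T}w(Z_T)+\int_0^Te^{-\rho s}Q(Z_s)\dd s\Big],\quad\text{with equality if }T\le T_D .
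\end{equation}
In the case of bounded variation $Z$ never enters $[\bar b,\infty)$. In the other case it can enter only at $\bar b$, and $w(\bar b)=0$.

Take first $T=t\wedge T_{\bar F\cup[\bar b,\infty)}$. The integral in (\ref{w}) vanishes by (\ref{Q}), and $w=G\ge0$ on $\bar F$. Letting $t\to\infty$ gives $w(x)\ge0$. Take next $T=t\wedge T_{D\cup[\bar b,\infty)}$. Now (\ref{w}) is an equality, the integral is nonpositive, and $w=-\bar f\le0$ on $D$. Letting $t\to\infty$ gives $w(x)\le0$.

Ad (iii). Let $B$ be a compact interval in the interior of $D$ with $x$ in its interior. We have just shown that $V(y)=K-e^y+\bar f(y)$ for $y<\bar b$. So $V$ is smooth there, and $(\cL_X-q)V=\cA V+\nu V=Q$. It\^o's formula, with the compensation formula for the positive jumps, gives
\begin{equation}\label{local}
\E_x[e^{-qT}V(X_T)]=V(x)+\E_x\Big[\int_0^Te^{-qs}Q(X_s)\dd s\Big]
\end{equation}
for every stopping time $T\le\tau_{\R\setminus B}$. Take $T=\tau\wedge\tau_{\R\setminus B}$. Then $T\le\tau\wedge\tau_C$ and $\PP_x(T>0)>0$. Since $Q<0$ on $B$, Lemma \ref{dp} (i) and (\ref{local}) yield
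\[
M_x(\tau,\tau_C)\le\E_x[e^{-q(\tau\wedge\tau_C)}V(X_{\tau\wedge\tau_C})]\le\E_x[e^{-qT}V(X_T)]<V(x).\qedhere
\]
\end{proof}

\begin{remark}\label{unique}
Suppose that $A$ is closed and that $\tau_A$ is optimal from every starting point, meaning $\inf_\sigma M_x(\tau_A,\sigma)=V(x)$ for all $x$. Starting in $A$ shows that $A\subset D$, and Theorem \ref{main} (iii) shows that $A$ contains the interior of $D$. If $F$ is the closure of its interior, it follows that $A=D$. No simpler closed set can then replace $D$.
\end{remark}

\begin{remark}
Any given finite number of components with nonempty interior survives a small change of the penalty. Keep $X$, let $V_1$ and $D_1$ correspond to a penalty $\delta_1$, and put $s=|\delta_1-\delta|$. Then $\|V_1-V\|_\infty\le s$, so a point outside $D$ is outside $D_1$ for small $s$.

Now take $x$ and $B$ as in the proof of (iii). Choose a smooth $\vartheta\ge0$ with $\vartheta(x)=0$ and $\vartheta=1$ off the interior of $B$. For small $s$ we have $Q+s(\cL_X-q)\vartheta\le0$ on $B$. Also $V_1\le V+s\vartheta$ on $D_1$ and off the interior of $B$. With $T=\tau_{D_1}\wedge\tau_{\R\setminus B}$, Lemma \ref{dp} (i), (\ref{local}) and Dynkin's formula for $\vartheta$ give
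\[
V_1(x)\le\E_x[e^{-qT}(V+s\vartheta)(X_T)]\le V(x)=g(x).
\]
So $x\in D_1$. Applying both observations to finitely many alternating points proves the claim.
\end{remark}

\section{Jump-diffusion case}\label{secjd}

We now take $Y$ to be a Brownian motion with any prescribed positive variance. The process in Theorem \ref{main} is then a Brownian motion with drift plus a compound Poisson process with a smooth, compactly supported L\'evy density. We call such a process a \emph{smooth jump-diffusion}. This class already shows that none of the bounds in Theorem \ref{lower} can be improved. As always, subordinators are excluded in the statements below.

\begin{proposition}\label{sharp}
Fix $K,q>0$.
\begin{itemize}
\item[(i)] Let $0<\delta<K$, $r\in\R$ and $\lambda_0\ge0$. The set $D$ is a half-line for every L\'evy process with $\psi(1)=q+r$ and $\lambda\le\lambda_0$ if and only if
\[
r\le0\qquad\text{or}\qquad\lambda_0\le qK/\delta .
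\]
If both conditions fail, there is a smooth jump-diffusion with $\psi(1)=q+r$ and $\lambda\le\lambda_0$ for which no rule $\tau_{(-\infty,z]}$ is optimal from every starting point.
\item[(ii)] Let $q<\lambda_0<\infty$. The supremum of $\diam D_+$ over all penalties and all L\'evy processes with $\lambda\le\lambda_0$ equals $\log(\lambda_0/q)$. It is approached by smooth jump-diffusions.
\end{itemize}
\end{proposition}

\begin{proof}
Ad (i). Sufficiency is Theorem \ref{lower}. If both conditions fail, apply Theorem \ref{main} and Remark \ref{unique} to $F=(-\infty,0]\cup[s,t]$ with $0<s<t<\log(K/\delta)$.

Ad (ii). The upper bound is Theorem \ref{lower}. Given $0<s<t<\log(\lambda_0/q)$, choose $\delta$ with $qK/\lambda_0<\delta<Ke^{-t}$. Theorem \ref{main} applies to $F=(-\infty,0]\cup[s,t]$ and gives $\diam D_+=t-s$.
\end{proof}

For fixed $K$ and $\delta$, Theorem \ref{main} restricts the width of $F$ and places it far below the strike. Both restrictions disappear when the contract may vary.

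\begin{proposition}\label{class}
Fix $q,r>0$. For a set $A\subset\R$ the following are equivalent.
\begin{itemize}
\item[(i)] $A$ is the maximiser's region for some $K,\delta>0$ and some L\'evy process that is not a subordinator.
\item[(ii)] $A$ is the maximiser's region for some $K,\delta>0$ and some smooth jump-diffusion with $\psi(1)=q+r$.
\item[(iii)] $A$ is closed, is bounded above, and contains a half-line.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Lemma \ref{basic}. Assume (iii), say with $(-\infty,z]\subset A$. Apply Theorem \ref{main} to $F=A-z$, with $K=1$ and $\delta<e^{-\max F}$. This gives a smooth jump-diffusion with $D=A-z-J$. Multiplying both $K$ and $\delta$ by $e^s$ replaces $V(x)$ by $e^sV(x-s)$, and so translates $D$ by $s$. Take $s=z+J$.
\end{proof}

We end with the example in the title. Let $\delta<K$ and $0<s<\log(K/\delta)$, and consider the middle-thirds Cantor set in $[0,s]$. Let $F$ be $(-\infty,s]$ with only those open intervals deleted that are removed at the odd stages of the Cantor construction. Every point of the Cantor set is a limit of intervals from odd stages and also of intervals from even stages. Hence $F$ is the closure of its interior, and its boundary is the Cantor set. Theorem \ref{main} and Remark \ref{unique} now give a smooth jump-diffusion, with $\psi(1)$ arbitrarily close to $q$ and $\lambda$ arbitrarily close to $qK/\delta$, for which the maximiser has exactly one optimal closed stopping set. The boundary of this set is a Cantor set. For the same process, the minimiser stops on an interval and the holder of the ordinary American put stops below a single threshold.

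\end{document}
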